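# Perfect Distance-Based Classification of Homoscedastic Gaussian Data at a Fixed Sample Size Is Possible Exactly When a Ridge Mahalanobis Distance Diverges

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two Gaussian classes have means $\mu\pm\delta$ and a common, arbitrary positive definite covariance matrix $\Sigma$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. We consider rules that use $n$ labelled vectors and a new vector only through their pairwise distances. For fixed $n$ and increasing $d$, we show that the smallest attainable error tends to zero if and only if $\delta^T(\Sigma+r_nI)^{-1}\delta\to\infty$, where $r_n^2=n^{-1}\sum_{i\ge n}\lambda_i^2$. The best rule may depend on the parameters. A rule based on the last principal component, which needs no tuning, succeeds with one more observation, and no single sequence of rules avoids this cost. The proofs rest on finite-sample bounds. For increasing $n$ and comparable class sizes, these bounds locate the required sample size within a factor arbitrarily close to one. We also exhibit an asymptotically perfect rule that leave-one-out crossvalidation rates, on average, as worse than guessing.

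*Some key words:* Crossvalidation; Geometric representation; High dimension, low sample size; Linear discrimination; Lower bound; Principal component analysis.

## 1. INTRODUCTION

When the dimension $d$ increases and the sample size $n$ is fixed, data often settle on the vertices of a regular simplex. Hall et al. (2005) used this fact to show that a handful of observations can classify a new vector with error tending to zero, a property known as perfect classification. Ahn et al. (2007) replaced their mixing assumption by the eigenvalue condition
$$d\epsilon=\mathrm{tr}^2(\Sigma)/\mathrm{tr}(\Sigma^2)\to\infty. \tag{1}$$
They also studied a spiked model in which (1) fails, and they warned that the sensitivity of classifiers to the sample size might upset crossvalidation. This raises the question of which populations allow perfect classification from the geometry of $n$ observations, whether or not the simplex is regular.

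Later answers concern particular rules or particular spectra. Hall et al. (2008) and Chan & Hall (2009) studied optimality of distance-based rules under weak dependence. Aoshima & Yata (2019) removed estimated spikes with $n$ increasing, and Bing & Wegkamp (2023) found minimax rates in latent factor models. For clustering, Giraud & Verzelen (2019) and Abbe et al. (2022) attained an error exponent of order $\min\{\|\delta\|^2/\lambda_1,\ n\|\delta\|^4/\mathrm{tr}(\Sigma^2)\}$, where $2\delta$ is the difference of the class means. This order is optimal for spherical data (Ndaoud, 2022), but one large eigenvalue makes it useless.

The closest work is that of Chang et al. (2021). They obtained perfect classification at fixed $n$ from a discriminant with a negative ridge. Their model has finitely many spikes of order at most $d$ above a bounded spectrum, and $\|\delta\|^2$ is of order $d$. Nakayama (2026, §10) notes the absence, in a spiked model with fixed $n$, of a lower bound for all rules.

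In this paper we answer the question for Gaussian classes with any common covariance matrix. No spike structure, eigenvalue gap or growth rate is assumed. The answer is a Mahalanobis distance with a ridge determined by the eigenvalues from the $n$th onwards. Section 2 gives a rule and an upper bound on its error, and §3 gives a lower bound for every distance-based rule. In §4 we deduce a necessary and sufficient condition for fixed $n$, and show that not knowing the parameters costs exactly one observation. Section 5 treats unlabelled data and crossvalidation.

Our rule borrows the idea of the MUSIC algorithm (Schmidt, 1986), that a signal vector is nearly orthogonal to the trailing eigenvectors. For $n>d$ it is related to the clustering criterion of Davis et al. (2021). The lower bound starts from the familiar confinement of rotation-invariant methods to the span of the data (Warmuth & Vishwanathan, 2005). It must also account for the distance of the new vector from that span.

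## 2. CLASSIFICATION BY THE LAST PRINCIPAL COMPONENTS

### 2.1. *The problem setting*

Throughout the paper,
$$x_j=\mu+y_j\delta+\Sigma^{1/2}z_j\qquad(j=0,\ldots,n), \tag{2}$$
where the $z_j$ are independently $\mathcal N_d(0,I)$ and $\Sigma$ is positive definite. Its eigenvalues are $\lambda_1\ge\cdots\ge\lambda_d$, and $\lambda_i=0$ for $i>d$. The training labels $y_1,\ldots,y_n\in\{-1,1\}$ are fixed, with class sizes $n_+,n_-\ge1$. The unknown label $y_0$ is $\pm1$ with equal probabilities.

A *geometric rule* is a possibly randomized guess of $y_0$ based on the training labels and the pairwise distances among $x_0,\ldots,x_n$. Examples are the nearest centroid rule, nearest neighbours, the linear support vector machine and distance weighted discrimination. Let $R(\phi)$ be the error probability of a rule $\phi$, and let $R_n^*$ be its infimum over geometric rules. The infimum is taken for given $(\delta,\Sigma)$, so the rule may be tailored to these parameters.

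No rule of any kind has error below $R_n^*$ by a fixed margin for all rigid motions of the population. To see this, rebuild the centred configuration from its distances, apply a uniform random orthogonal matrix and a $\mathcal N_d(0,L^2I)$ translation, and then apply the given rule. The result is a geometric rule. As $L\to\infty$, its error differs by $o(1)$ from the average error of the given rule over the correspondingly moved populations.

Let $\Omega=\Sigma+\delta\delta^T$, and for $k\ge1$ define
$$r_k^2=\frac1k\sum_{i\ge k}\lambda_i^2,\qquad \Delta_k=\delta^T(\Sigma+r_kI)^{-1}\delta,\qquad J_k=\delta^T(\Sigma+r_k^2\Omega^{-1})^{-1}\delta .$$
Both $\Delta_k$ and $J_k$ are nondecreasing in $k$. The first gives the simpler condition, and the second gives the error exponent.

For positive definite $A$ and $B$, the quantity $\delta^T(A+B)^{-1}\delta$ is the minimum over $v$ of $(\delta-v)^TA^{-1}(\delta-v)+v^TB^{-1}v$. Hence, if $r_k>0$,
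$$J_k=\min_v\{(\delta-v)^T\Sigma^{-1}(\delta-v)+r_k^{-2}v^T\Omega v\}. \tag{3}$$
The two indices diverge together, because
$$J_k\le2\Delta_k+\Delta_k^2,\qquad \Delta_k\le2J_k+J_k^{1/2}. \tag{4}$$
For the first inequality, put $v=r_k(\Sigma+r_kI)^{-1}\delta$ in (3). For the second, the minimizer in (3) satisfies $\|v\|^2=v^T\delta-v^T(\delta-v)\le r_k(J_k^{1/2}+J_k)$, and we insert it in the corresponding formula for $\Delta_k$. If $r_k=0$, then $J_k=\Delta_k$.

Let $O$ be an $(n+1)\times n$ matrix whose columns are orthonormal and orthogonal to the vector of ones. Put
$$X=[x_0,\ldots,x_n]O,\qquad G=X^TX,\qquad c_\pm=O^T(\pm1,y_1,\ldots,y_n)^T .$$
Up to scale, $G$ is the centred dual covariance matrix of all $n+1$ vectors, and it is determined by their distances. The vectors $c_+$ and $c_-$ are linearly independent. If $c$ is the one that corresponds to the true $y_0$, then $X=\delta c^T+\Sigma^{1/2}Z$ for a standard Gaussian matrix $Z$.

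Let $P$ project on to the eigenvectors of the $m$ smallest eigenvalues of $G$. Within a multiple eigenspace, eigenvectors are chosen uniformly at random. The rule $\phi_m$ *chooses the sign for which $\|Pc_\pm\|$ is smaller*. Thus $\phi_1$ makes the label vector as nearly orthogonal as possible to the scores of the last principal component.

### 2.2. *An upper bound on the error*

THEOREM 1. *In model (2), let $\eta>0$, and suppose that $\eta n\le m\le n/2$ and $\min(n_+,n_-)\ge\eta n$. There is a constant $C$, depending only on $\eta$, such that, for all $d$, $\delta$ and $\Sigma$,*
$$R(\phi_m)\le C\,(1+J_{n-2m+1}/n)^{-n/C}.$$

We use the following standard inequalities, valid for $x>0$ and $t\ge1$.

(i) If $g\sim\mathcal N(0,\Gamma)$, then $|\|g\|^2-\mathrm{tr}\,\Gamma|$ exceeds $2\{x\,\mathrm{tr}(\Gamma^2)\}^{1/2}+2x\|\Gamma\|$ with probability at most $2\exp(-x)$ (Laurent & Massart, 2000).

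(ii) Consider a $j\times N$ standard Gaussian matrix with $j\le N$. Its largest singular value exceeds $2N^{1/2}+x$ with probability at most $\exp(-x^2/2)$. Its smallest is below $(N-j+1)/(3tN^{1/2})$ with probability at most $t^{-(N-j+1)}$. See Halko et al. (2011, §10 and Appendix A); for $j=1$ the second statement is the usual chi-squared bound.

(iii) If $\theta$ is uniform on the unit sphere of $\mathbb R^N$, then $\mathrm{pr}(|\theta_1|\ge x)\le2\exp(-Nx^2/2)$. Also, for $m\le N$, $\mathrm{pr}\{\theta_1^2+\cdots+\theta_m^2\le m/(3Nt^2)\}\le t^{-m}$ (Dasgupta & Gupta, 2003).

*Proof of Theorem 1.* Constants $C$ depend only on $\eta$ and may change from line to line. Write $r=r_{n-2m+1}$ and $J=J_{n-2m+1}$. We may assume $\delta\ne0$. If $r=0$, replace it by a positive number, also in the definition of $J$, and let that number decrease to zero at the end. Condition on $y_0$ and fix $t\ge1$. The assumption on the class sizes gives $2\eta n\le\|c\|^2\le n+1$.

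We first show that $q=\|Pc\|^2/\|c\|^2$ satisfies
$$\mathrm{pr}(q>Ct^6/J)\le4t^{-m}. \tag{5}$$

Let $U$ be the span of $\delta$ and the first $n-m-1$ eigenvectors of $\Sigma$, or all the eigenvectors if there are fewer. Let $\Pi$ project on to $U$, and put $V=\Pi X$. The columns of $(I-\Pi)X$ are independently $\mathcal N(0,\Gamma)$, where $\Gamma=(I-\Pi)\Sigma(I-\Pi)$. We have
$$\mathrm{tr}(\Gamma^2)\le\sum_{i\ge n-m}\lambda_i^2\le nr^2,\qquad \|\Gamma\|\le\lambda_{n-m}\le(n/m)^{1/2}r\le Cr .$$
Write $G=V^TV+\mathrm{tr}(\Gamma)I+F$. Apply (i) with $x=n\log(9t)$ on a $1/4$-net of the unit sphere having at most $9^n$ points. This gives $\|F\|\le Ctnr$, except with probability $2t^{-m}$.

Since $V$ has rank at most $n-m$, the $m$ smallest eigenvalues of $V^TV+F$ lie in $[-\|F\|,\|F\|]$. Every $p$ in the range of $P$ therefore satisfies
$$\|V^TVp\|\le2\|F\|\,\|p\|\le Ctnr\|p\|. \tag{6}$$

Let the columns of $W$ be an orthonormal basis of $\Sigma^{1/2}U$. Then $Z_0=W^TZ$ is standard Gaussian with at most $n-m$ rows, and $V=\delta c^T+\Pi\Sigma^{1/2}WZ_0$. By (ii), except with probability $2t^{-m}$, we have $\|Z_0\|\le Ctn^{1/2}$, and the restriction of $Z_0$ to $c^\perp$ has smallest singular value at least $n^{1/2}/(Ct)$.

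For $a\in U$, put $g=W^T\Sigma^{1/2}a$, so that $\|g\|^2=a^T\Sigma a$ and $V^Ta=(\delta^Ta)c+Z_0^Tg$. Projection on to $c^\perp$ gives $\|g\|\le Ctn^{-1/2}\|V^Ta\|$. It follows that $|\delta^Ta|\,\|c\|\le Ct^2\|V^Ta\|$. Hence
$$a^T\Omega a\le Ct^4n^{-1}\|V^Ta\|^2\qquad(a\in U). \tag{7}$$

If $Pc\ne0$, let $p=Pc/\|Pc\|^2$, so that $c^Tp=1$. We use $v=\delta+\Sigma^{1/2}WZ_0p$ as a trial vector in (3). First,
$$(\delta-v)^T\Sigma^{-1}(\delta-v)=\|Z_0p\|^2\le Ct^2n\|p\|^2 .$$
Secondly, $\Pi v=Vp$, so (6) and (7) give $(\Pi v)^T\Omega(\Pi v)\le Ct^6nr^2\|p\|^2$. Thirdly, $v'=(I-\Pi)v=(I-\Pi)\Sigma^{1/2}WZ_0p$ is orthogonal to $\delta$, so
$$v'^T\Omega v'=v'^T\Gamma v'\le\|\Gamma\|^2\|Z_0p\|^2\le Ct^2nr^2\|p\|^2 .$$
Thus $J\le Ct^6n\|p\|^2=Ct^6n/\|Pc\|^2$, which proves (5).

We next turn (5) into an error bound. Let $e=O^T(1,0,\ldots,0)^T$. The false label vector is $c-2y_0e$, so an error implies
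$$\|Pe\|^2\le|e^TPc|. \tag{8}$$
Put $u=c/\|c\|$, and write $e=\alpha u+f$ with $f\perp u$. Then $|\alpha|\le1$ and $|\alpha|\,\|c\|=|e^Tc|\le2$. Also $\|f\|^2=1-1/n_0\ge1/2$, where $n_0\ge2$ is the size of the class of $x_0$, including $x_0$ itself.

The distribution of $P$ is invariant under orthogonal maps that fix $c$, and these maps preserve $q$. We may therefore hold $P$ fixed and treat $f/\|f\|$ as uniform on the unit sphere of $c^\perp$. The compression of $P$ to $c^\perp$ has $m-1$ eigenvalues equal to $1$ and one equal to $1-q$. If $q\le1/2$, then (iii) gives a number $\kappa=1/(Ct)\le1$ such that
$$\mathrm{pr}(\|Pf\|<2\kappa\mid P)\le t^{-m},\qquad \mathrm{pr}(|f^TPc|\ge x\mid P)\le2\exp\{-x^2/(6q)\}.$$

Suppose that $\|Pf\|\ge2\kappa$ and $q\le\kappa^2/4$. Then $\|Pe\|\ge\kappa$ and $|e^TPc|\le2q+|f^TPc|$, so (8) forces $|f^TPc|\ge\kappa^2/2$. With (5), this gives
$$R(\phi_m)\le5t^{-m}+3\exp\{-J/(Ct^{10})\}.$$
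Here the requirement $q\le\kappa^2/4$ follows from the bound on $q$ in (5) when $J\ge Ct^{10}$, and otherwise the right-hand side exceeds one. Finally take $t=(2+J/n)^{1/20}$ and use $x(2+x)^{-1/2}\ge2^{-1/2}\log(1+x)$. $\square$

The Cauchy–Schwarz inequality and $\delta^T\Omega^{-1}\delta\le1$ give $J_k\ge\|\delta\|^4/(\delta^T\Sigma\delta+r_k^2)$. For $k$ proportional to $n$, the index $J_k$ is therefore at least of the order of the exponent quoted in §1. It can be arbitrarily larger, since $r_k$ ignores the first $k-1$ eigenvalues.

## 3. A LOWER BOUND FOR EVERY GEOMETRIC RULE

In this section all constants are absolute. We need a lemma that limits the information in a single distance.

LEMMA 1. *Let $\xi\sim\mathcal N(0,\Gamma)$ with $\Gamma\ne0$, and let $Q_\pm=\|\nu_\pm+\xi\|^2$ for fixed vectors $\nu_\pm$. Suppose that $E(Q_+-Q_-)^2\le K^2\mathrm{tr}(\Gamma^2)$, where $K\ge1$. Then the two error probabilities of any test between the distributions of $Q_+$ and $Q_-$ sum to at least $\exp(-CK^2)$.*

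*Proof.* Consider first a single variable $Q(g)=\|\nu+\Gamma^{1/2}g\|^2$, with $g$ standard Gaussian. Put
$$M=E(Q),\qquad v=\Gamma g+\Gamma^{1/2}\nu,\qquad s^2=E\|v\|^2=\mathrm{tr}(\Gamma^2)+\nu^T\Gamma\nu .$$
Then $2s^2\le\mathrm{var}(Q)\le4s^2$, while $g^Tv$ has mean $\mathrm{tr}\,\Gamma$ and variance at most $2s^2$.

Every Gaussian vector $v$, centred or not, satisfies $E\|v\|^4\le3(E\|v\|^2)^2$. The Paley–Zygmund inequality therefore gives
$$\mathrm{pr}(\|v\|^2\ge E\|v\|^2/2)\ge1/12. \tag{9}$$
By Markov's and Chebyshev's inequalities, there is an absolute constant $B\ge1$ for which the event
$$A=\{s^2/2\le\|v\|^2\le Bs^2,\quad |Q-M|\le Bs,\quad g^Tv-\mathrm{tr}\,\Gamma\le Bs\}$$
has probability at least $1/24$.

For $\theta\ge0$ let $g_\theta=g+\theta v/s$. A change of variables gives, for any $\psi\ge0$,
$$E\psi(Q)=E\big[\psi\{Q(g_\theta)\}\det(I+\theta\Gamma/s)\exp\{(\|g\|^2-\|g_\theta\|^2)/2\}\big].$$
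We have $\log\det(I+\theta\Gamma/s)\ge\theta\,\mathrm{tr}(\Gamma)/s-\theta^2/2$. On $A$, the weight multiplying $\psi$ is therefore at least $\exp(-B\theta-B\theta^2)$. Moreover,
$$Q(g_\theta)=Q(g)+2\theta\|v\|^2/s+\theta^2v^T\Gamma v/s^2 ,$$
and on $A$ its derivative in $\theta$ lies between $s$ and $2B(1+\theta)s$. For $L\ge B$, as $\theta$ runs over $[0,L+B]$, $Q(g_\theta)$ thus covers $[M+Bs,M+Ls]$. Averaging over these $\theta$ yields
$$E\psi(Q)\ge\exp(-CL^2)\,s^{-1}\int_{M+Bs}^{M+Ls}\psi(x)\,dx. \tag{10}$$

Now let $M_\pm$ and $s_\pm$ correspond to $Q_\pm$, and put $\bar M=\max(M_+,M_-)$ and $\bar s=\max(s_+,s_-)$. The means of $Q_\pm$ differ by at most $K\min(s_+,s_-)$, and so do their standard deviations. In particular $\bar s\le3K\min(s_+,s_-)$. With $L=K+3K(B+1)$, both intervals in (10) contain $[\bar M+B\bar s,\ \bar M+(B+1)\bar s]$. On this interval both densities are at least $\exp(-CK^2)/\bar s$, and the result follows. $\square$

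THEOREM 2. *In model (2), for all $n_+,n_-\ge1$ and all $d$, $\delta$ and $\Sigma$,*
$$R_n^*\ge\exp\big[-C\{1+\min(J_n^2,\,J_{n+1})\}\big],$$
*where $C$ is an absolute constant.*

*Proof.* Fix $k\in\{n,n+1\}$, and write $J=J_k$ and $\sigma^2=kr_k^2$. Put $K=1+J$ if $k=n$, and $K=1+J^{1/2}$ if $k=n+1$. It suffices to show that $R_n^*\ge\exp(-CK^2)$. If $\sigma=0$ or $\delta=0$, this follows from the Bayes error, which is then $\Phi(-J^{1/2})$. Assume otherwise.

Let $X_*$ be a $d\times(n-1)$ matrix of orthonormal contrasts of the training vectors alone. Its columns are independent Gaussian vectors with covariance $\Sigma$, and they are independent of the training mean $\bar x$. We first construct a substitute for $\delta$ that is orthogonal to these columns.

Let $v\ne0$ be the minimizer in (3), and put $b=X_*^Tv$. Then $E\|b\|^2\le n\,v^T\Omega v\le\sigma^2J$. Thus $0<\|b\|^2\le2\sigma^2J$ with probability at least $1/2$.

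Let $H$ be the space of vectors $h$ with $v^T\Sigma h=0$; when $k=n+1$, impose also $\delta^Th=0$. The family $(X_*^Th)_{h\in H}$ is independent of $b$. Condition on $b$, and take an orthonormal basis $o_1=b/\|b\|,o_2,\ldots,o_{n-1}$ of $\mathbb R^{n-1}$. The linear forms $\ell_j(h)=o_j^TX_*^Th$ on $H$ are then independent and Gaussian, with $\mathrm{var}\{\ell_j(h)\}=h^T\Sigma h$. Condition also on $\ell_2,\ldots,\ell_{n-1}$. Their common kernel $H_0\subseteq H$ has codimension at most $k-1$ in $\mathbb R^d$.

Introduce the norm
$$\|h\|_*^2=h^T\Sigma^{-1}h+\sigma^{-2}h^T\Sigma h .$$
Relative to it, the form $h^T\Sigma h$ has eigenvalues $\lambda_i^2\sigma^2/(\lambda_i^2+\sigma^2)$. By interlacing, and because $\lambda_i\le\sigma$ for $i\ge k$, its trace on $H_0$ is at least $\sigma^2/2$. The dual norm of $\ell_1$ on $H_0$ is therefore the length of a Gaussian vector whose second moment is at least $\sigma^2/2$. By (9), it is at least $\sigma/2$ with probability at least $1/12$. In that case some $h\in H_0$ has $\ell_1(h)=\|b\|$ and $\|h\|_*\le2\|b\|/\sigma$.

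Consequently, with probability at least $1/24$, there is $h\in H$ with $X_*^Th=b$ and $\|h\|_*^2\le8J$. Take the solution of least norm and set $a=v-h$. Then
$$X_*^Ta=0,\quad(\delta-a)^T\Sigma^{-1}(\delta-a)\le16K^2,\quad a^T\Sigma a\le16\sigma^2K^2,\quad|a^T\delta|\le7\sigma K. \tag{11}$$
The second and third statements follow from (3) and the triangle inequality. For the last, $|v^T\delta|\le\sigma J^{1/2}$, and $h^T\delta=0$ if $k=n+1$. If $k=n$, the Cauchy–Schwarz inequality gives
$$|h^T\delta|\le|h^T(\delta-v)|+|h^Tv|\le(h^T\Sigma h)^{1/2}J^{1/2}+(h^T\Sigma^{-1}h)^{1/2}(v^T\Sigma v)^{1/2}\le6\sigma J .$$

The vector $a$ depends only on $X_*$, and $\bar x-\mu\sim\mathcal N(\beta\delta,\Sigma/n)$ with $|\beta|\le1$. By Markov's inequality, with probability at least $1/48$ the training data satisfy both (11) and $|a^T(\bar x-\mu)|\le12\sigma K$. Fix such training data.

A geometric rule now sees $x_0$ only through $X_*^Tx_0$ and $\|x_0-\bar x\|^2$. Suppose for the moment that $x_0=\mu\pm a+\xi$, with $\xi\sim\mathcal N(0,\Sigma)$. The first statistic does not depend on the sign. The second is $Q_\pm=\|\mu-\bar x\pm a+\xi\|^2$, and
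$$E(Q_+-Q_-)^2=16E\{a^T(\mu-\bar x+\xi)\}^2\le C\sigma^2K^2 .$$

Given $X_*^T\xi$, the vector $\xi$ is Gaussian, and its covariance $\Gamma$ differs from $\Sigma$ by a matrix of rank at most $n-1$. By Weyl's inequality,
$$\mathrm{tr}(\Gamma^2)\ge\sum_{i\ge n}\lambda_i^2\ge\sigma^2 .$$
By Markov's inequality, with probability at least $1/2$, Lemma 1 applies conditionally on $X_*^T\xi$, with $CK$ in place of $K$. For at least one sign, the error probability $p_a$ is therefore at least $\exp(-CK^2)$.

It remains to restore the true mean for that sign. By (11), the likelihood ratio of $\mathcal N(\mu\pm a,\Sigma)$ to $\mathcal N(\mu\pm\delta,\Sigma)$ has second moment at most $\exp(16K^2)$. By the Cauchy–Schwarz inequality, the true error probability for that sign is at least $p_a^2\exp(-16K^2)$. Averaging over the sign and the training data completes the proof. $\square$

## 4. CONDITIONS FOR PERFECT CLASSIFICATION

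### 4.1. *Fixed sample size*

Here $\delta$ and $\Sigma$ depend on $d$ in an arbitrary way, and we omit the subscript.

THEOREM 3. *In model (2), fix $n_+,n_-\ge1$ and let $d\to\infty$.*

(i) *$R_n^*\to0$ if and only if $\Delta_n\to\infty$.*

(ii) *If $\Delta_{n-1}\to\infty$, then $R(\phi_1)\to0$.*

(iii) *For every sequence of geometric rules, there is a sequence of parameters with $\Delta_n\to\infty$ along which the error stays bounded away from zero.*

*Proof.* Part (ii) follows from (4) and Theorem 1, with $m=1$ and $\eta=1/n$. Necessity in (i) follows from (4) and Theorem 2.

For sufficiency in (i), we may pass to subsequences. By (ii), we may thus assume that $\Delta_{n-1}$ is bounded while $\Delta_n\to\infty$. Since $\Delta_n/\Delta_{n-1}\le r_{n-1}/r_n$, we have $r_n=o(r_{n-1})$, and so $\lambda_{n-1}\asymp r_{n-1}$.

Let $\delta_i$ be the coordinates of $\delta$ in the eigenbasis of $\Sigma$. Put $s^2=\sum_{i\ge n}\delta_i^2$ and $\tau=\sum_{i\ge n}\lambda_i$. The assumptions on $\Delta_{n-1}$ and $\Delta_n$ give
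$$\sum_{i<n}\delta_i^2/\lambda_i=O(1),\qquad s^2=O(\lambda_{n-1}),\qquad r_n=o(s^2).$$
In this basis the $i$th row of $X$ is $\delta_ic^T+\lambda_i^{1/2}Z_i$, where the $Z_i$ are independent standard Gaussian rows. Let $V$ have rows $Z_i+\delta_i\lambda_i^{-1/2}c^T$ for $i<n$, and let $A=\mathrm{diag}(s^2/\lambda_1,\ldots,s^2/\lambda_{n-1})$.

The rows with $i\ge n$ contribute to $G$ a matrix with mean $s^2cc^T+\tau I$. Its entries have variance $O(r_n^2+s^2\lambda_n)=o(s^4)$. Therefore
$$s^{-2}(G-\tau I)=V^TA^{-1}V+cc^T+o_p(1).$$

Consider the geometric rule that chooses $c'\in\{c_+,c_-\}$ to minimize $|\det(G-\tau I-s^2c'c'^T)|$. Up to a positive factor free of $c'$, this determinant equals
$$D(A,V,B)=\det\begin{pmatrix}A&-V\\V^T&B\end{pmatrix},\qquad B=cc^T-c'c'^T+o_p(1).$$
Along a further subsequence, $A\to A_0$, and $V$ converges in distribution to a Gaussian matrix $V_0$ with a density. If $c'=c$, the limit of the determinant is $D(A_0,V_0,0)=0$, because the last $n$ rows have rank at most $n-1$.

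If $c'\ne c$, then $B_0=cc^T-c'c'^T\ne0$. As a polynomial in $V$, $D(A_0,V,B_0)$ has the part $w^TB_0w$ of degree $2n-2$, where $w$ is the vector of signed maximal minors of $V$. Since $w$ can point in any direction, this polynomial is not identically zero. Hence $D(A_0,V_0,B_0)\ne0$ almost surely, and the error of the rule tends to zero.

For (iii), fix $d>n$. Let $s$ be uniform on $[1,2]$, let $\delta$ be $s$ times the $n$th unit vector, and take $\Sigma=\mathrm{diag}(I_{n-1},\gamma^2s^2,\gamma^2I_{d-n})$. As $\gamma\to0$, $\Delta_n\to\infty$ uniformly in $s$. We have
$$G=Z_1^TZ_1+s^2(c+\gamma z)(c+\gamma z)^T+\gamma^2Z_2^TZ_2 ,$$
where $Z_1$, $z$ and $Z_2$ are independent and standard Gaussian, and $Z_1$ is $(n-1)\times n$.

For $v\ne0$, the map $(Z_1,s)\mapsto Z_1^TZ_1+s^2vv^T$ has a surjective derivative whenever $v$ and the rows of $Z_1$ are linearly independent. For $1<s<2$, the image of these points is the set of positive definite $G$ with $1/4<v^TG^{-1}v<1$. The image distribution thus has a density $f_v$ that is positive on this set. The sets for $c_+$ and $c_-$ intersect, since these vectors are linearly independent. Hence
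$$\kappa=\int\min(f_{c_+},f_{c_-})>0,$$
and $\kappa$ does not depend on $d$.

Changing $v$ amounts to rotating $G$ and rescaling $s$, so $f_v$ is continuous in $v$ in the $L_1$ norm. Translations are also continuous in $L_1$. As $\gamma\to0$, the distribution of $G$ therefore converges in total variation to that with density $f_c$. Choose $\gamma$ so small that $\Delta_n\ge d$ for all $s$, and that every rule based on $G$ has error at least $\kappa/4$ on average over $s$. Since $G$ determines the distances, the given rule has error at least $\kappa/4$ for some $s$. $\square$

The following cases illustrate the condition.

(a) Since $r_1\ge\lambda_1$, we have $\Delta_1\asymp(d\epsilon)^{1/2}\|\delta\|^2/\mathrm{tr}(\Sigma)$. Under the usual scaling $\|\delta\|^2\asymp\mathrm{tr}(\Sigma)$, condition (1) is exactly $\Delta_1\to\infty$. It is thus the first and most restrictive member of a hierarchy, in which each further observation removes one more eigenvalue from the ridge.

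(b) Suppose that $k$ eigenvalues equal $d^\alpha$, with $\alpha>0$, and that the rest equal $1$. Let $\delta$ be orthogonal to the spikes, with $\|\delta\|^2=d^\beta$. If $n\le k$, perfect classification is possible if and only if $\beta>\max(\alpha,1/2)$. If $n\ge k+1$, it is possible if and only if $\beta>1/2$, however large $\alpha$ is. If $n\ge k+2$ and $\beta>1/2$, the rule $\phi_1$ achieves it without knowing $k$.

(c) If $\lambda_i=d\,2^{-i}$ and $\|\delta\|^2=O(d)$, then each $\Delta_n$ is bounded, and no fixed sample size suffices. This holds even when the Bayes error tends to zero.

### 4.2. *Increasing sample size*

Theorems 1 and 2 also allow $n$ to vary with $d$.

COROLLARY 1. *In model (2), let $n$, $m$, $\delta$ and $\Sigma$ depend on $d$. Suppose that $m/n$ and the class proportions of all training samples are bounded away from zero.*

(i) *If $R_n^*\to0$, then $\phi_m$ trained on $n+2m-1$ observations has error tending to zero.*

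(ii) *Suppose that $m\le n/2$ and $r_{n-2m+1}=O(r_{n+1})$. With $n$ observations, the statements $R_n^*\to0$, $R(\phi_m)\to0$ and $\Delta_n\to\infty$ are equivalent. If they hold and $J_n=O(n)$, then*
$$-\log R_n^*\asymp-\log R(\phi_m)\asymp J_n .$$

*Proof.* In (i), Theorem 2 gives $J_n\to\infty$, and Theorem 1 applies with $n+2m-1$ in place of $n$. In (ii), the assumption on the ridges gives $J_{n-2m+1}\asymp J_n\asymp J_{n+1}$. The conclusions then follow from the two theorems and (4). $\square$

Taking $m=\lceil\eta n\rceil$ in (i) shows that an arbitrarily small proportional increase in the sample size lets $\phi_m$ succeed whenever any geometric rule does. The assumption in (ii) holds, for example, when $m=\lceil n/4\rceil$, $d\ge2n$ and $\lambda_i\asymp i^{-a}$ for a fixed $a\ge0$. It still holds if the first $n-2m$ eigenvalues are enlarged arbitrarily.

## 5. DISCUSSION

### 5.1. *Unlabelled samples*

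Let $n$ be fixed with $\Delta_{n-1}\to\infty$, and let $w$ be the last unit eigenvector of $G$. Then $w$ alone recovers the partition of the $n+1$ vectors into classes. Choose the nonconstant sign vector $y'$ that minimizes $|w^TO^Ty'|$.

For the true labels $y$, this quantity tends to zero in probability, by (5). For nonconstant $y'\ne\pm y$, the vector $O^Ty'$ has a fixed nonzero component in $c^\perp$. The component of $w$ in $c^\perp$ has a uniform direction and length tending to one, so $|w^TO^Ty'|$ is bounded away from zero in probability. The minimizer is therefore $\pm y$ with probability tending to one.

### 5.2. *Crossvalidation*

The concern of Ahn et al. (2007, §5.2) about crossvalidation can be made precise. In case (b) of §4.1, take an even $n\ge4$, equal class sizes, $k=n-2$, $\alpha>1$ and $\beta=1$. Then $R(\phi_1)\to0$.

Every leave-one-out fold uses the same $n$ vectors. After division by $d^\alpha$, their centred dual matrix converges to a Wishart matrix of order $n-1$ and rank $n-2$. The vector $w$ of last principal component scores is therefore asymptotically uniform among the unit vectors in $\mathbb R^n$ whose entries sum to zero. Fold $j$ errs when $y_jw_j\sum_{i\ne j}y_iw_i>0$. The Gaussian orthant formula shows that the expected crossvalidated error tends to
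$$\frac12+\frac1\pi\sin^{-1}\big[\{(n-1)(n^2-n-1)\}^{-1/2}\big]>\frac12 .$$

The rule can instead check itself, without discarding an observation. Let $w$ again be the last unit eigenvector of $G$, and put $\psi=\min(|w^Tc_+|,|w^Tc_-|)$.

PROPOSITION 1. *In model (2), fix $n\ge4$. There is a constant $C_n$ such that $\mathrm{pr}(\phi_1\text{ errs and }\psi\le t)\le C_nt$ for all $t>0$, $d$, $\delta$ and $\Sigma$. If $\Delta_{n-1}\to\infty$, then $\psi\to0$ in probability.*

*Proof.* The second statement follows from (4) and (5). For the first, use the notation in the proof of Theorem 1. The false label vector is $c'=au-2y_0f$, where $a=4n_+n_-/\{(n+1)\|c\|\}>0$. The event in question implies $|w^Tc'|\le t$.

Given $q$, the variable $|w^Tc'|$ is distributed as $|aq^{1/2}+2\|f\|(1-q)^{1/2}\theta_1|$, with $\theta$ uniform on the unit sphere of $\mathbb R^{n-1}$. If $1-q$ is below a small constant depending on $n$, this variable is at least $a/2$. Otherwise its density is bounded by a constant depending on $n$, because $n-1\ge3$. $\square$

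### 5.3. *Limitations*

Our results assume Gaussian classes with a common covariance matrix. Unequal covariances carry further information about the label, so they would require a different condition. The lower bound does not restrict methods that exploit known structure in the coordinates, such as sparsity. For increasing $n$ and an unrestricted spectrum, we have located the required sample size only within a factor $1+\eta$, for each fixed $\eta>0$; the exact condition in that case remains open.
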